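# Learning Quantum States One Copy at a Time: Query Lower Bounds and the Limits of the Fast OR Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandão, Kalev, Li, Lin, Svore and Wu showed how to learn the statistics of an $n$-dimensional state on $m$ low-rank measurements. Their learner uses polylogarithmically many copies, measured jointly, and $\tilde O(\sqrt m)$ queries to an oracle that prepares the measurement operators as states. When queries are free, classical shadows solve the rank-one problem from $O(\log m)$ copies measured one at a time.

We prove that these two advantages cannot be combined. For rank-one measurements and constant accuracy, an adaptive learner that measures $T$ copies one at a time, with classical memory in between, needs
$$\tilde\Omega\big(m/T^2+m^{3/5}\big)$$
queries whenever $n\ge\max\{m,T\}^8$. Each copy may interact coherently with the oracle for arbitrarily long. We count every oracle gate in the measurement circuits and in the output circuit.

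With polylogarithmically many copies the speed-up therefore disappears. We give a matching learner with $\tilde O(m)$ queries for rank-one oracles that leave no garbage. The lower bound already holds for a decision problem that two-copy measurements solve with $O(1)$ copies and $O(\sqrt m)$ queries. For that problem the exponent $3/5$ is also optimal.

## 1 Introduction

**Motivation.** Brandão et al. [8] applied their quantum SDP solver to the following task. One has copies of an unknown state $\rho$ on $\mathbb C^n$, and an oracle that prepares measurement operators $E_1,\dots,E_m$ as quantum states. One wants a circuit for a state $\sigma$ with $\operatorname{Tr}(E_j\sigma)\approx\operatorname{Tr}(E_j\rho)$ for all $j$. At constant rank and accuracy, their learner uses $\tilde O(1)$ copies and $\tilde O(\sqrt m)$ queries, and the exponent $1/2$ is optimal. (Throughout, $\tilde O$ hides powers of $\log m$ and $\log n$, and $\tilde\Omega$ hides powers of $\log m$.)

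The learner also uses a third resource. Its search routine, the fast quantum OR lemma, needs only one copy of its input, but is sound only when the $m$ acceptance probabilities have a small sum. To arrange this, the learner takes a block of $\Omega(\log m)$ copies of $\rho$ as that input. Copies coming from an experiment must therefore be stored and measured together.

For low-rank measurements, one might expect this storage to be avoidable, since classical shadows [18] extract all the required information from single copies. We show that it cannot be avoided without giving up either the $\sqrt m$ query bound or the polylogarithmic dependence on $n$.

**The model.** We take $E_j=|\psi_j\rangle\langle\psi_j|$.

**Oracle 1.1 (clean preparation).** A unitary $O=\sum_j|j\rangle\langle j|\otimes O_j$ with $O_j|0\rangle=|\psi_j\rangle$. A query is a possibly controlled use of $O$ or $O^\dagger$.

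This is the special case of the quantum input model of [8] in which all traces are one and the purifying register stays in a fixed state. Lower bounds for Oracle 1.1 therefore hold in that model.

**Definition 1.2 (single-copy protocol).** A $(T,Q)$-protocol has $T$ rounds. Given the record $x$ of earlier outcomes, it chooses a circuit with $q(x)$ queries, arbitrary other gates and arbitrarily many ancillas. It applies the circuit to one fresh copy of $\rho$, measures, records the outcome, and discards all quantum registers. Along every branch of the protocol, the numbers $q(x)$ sum to at most $Q$.

Within a round, the protocol may hold many copies of the $\psi_j$ and run a complete Grover search. A round is charged for its whole circuit. If rounds may instead stop early and pay only for the queries they execute, padding shows that our bounds still hold after division by $T$.

### 1.1 A lower bound for single-copy protocols

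**Problem 1.3 (overlap detection).** Put $\varphi=m^{-4/5}\log^3m$. Decide whether

- (yes) $\operatorname{Tr}(E_j\rho)\ge3/4$ for some $j$, or
- (no) $\operatorname{Tr}(E_j\rho)\le\varphi$ for all $j$.

The learner of [8] solves this problem in its first iteration, when it tests the hypothesis $I/n$ for a violated constraint.

**Theorem 1.4 (informal; see Theorem C.1).** *If $n\ge\max\{m,T\}^8$, every $(T,Q)$-protocol for overlap detection has $Q=\tilde\Omega(m/T^2+m^{3/5})$, even when $\rho$ is pure.*

In particular, for large $m$ and $n\ge m^8$, a single-copy protocol with $m^{0.59}$ queries needs more than $n^{1/8}$ copies. This is exponential in the number of qubits.

### 1.2 Matching protocols

For $n=m^8$ and Oracle 1.1, our results give the following costs for overlap detection (Appendices C–E).

| Copies measured together | Total copies | Queries |
|---|---|---|
| two | $O(1)$ | $O(\sqrt m)$ |
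| one | a sufficiently large power of $\log m$ | $\tilde\Theta(m)$ |
| one | from $\tilde O(m^{1/5})$ up to $m$ | $\tilde\Theta(m^{3/5})$ |

The upper bounds in the first and third rows follow directly from the fast OR lemma. The second row needs a new algorithm, which solves the full learning problem.

**Theorem 1.5 (informal; see Theorem E.1).** *Given Oracle 1.1, a single-copy protocol can learn any state on $m$ rank-one measurements, to constant accuracy, with $\tilde O(1)$ copies and $\tilde O(m)$ queries.*

### 1.3 Related works on learning quantum states

The task of estimating all $\operatorname{Tr}(E_j\rho)$ is Aaronson's shadow tomography [1]. The OR lemma is due to Harrow, Lin and Montanaro [17]. Van Apeldoorn and Gilyén [4] improved the algorithms of [8], and proved the lower bound $\tilde\Omega(\sqrt mB/\epsilon)$ for SDPs with quantum inputs of trace at most $B$. At rank one and constant accuracy, neither paper's lower bound exceeds $\sqrt m$. Recent work greatly reduces the number of copies for shadow tomography [13, 15, 20], using joint measurements.

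Exponential advantages from quantum memory are known [2, 11], and King et al. [22] study shadow tomography that is economical in copies, time and joint measurements at once. The single-copy lower bounds in this line of work are information-theoretic. They cannot give Theorem 1.4, because $O(\log m)$ single copies suffice for Problem 1.3 when queries are free [18].

Chen et al. [12] give low-degree evidence for computational barriers to learning with restricted measurements. Our bound is an unconditional query lower bound against adaptive protocols. Lower bounds for noisy or hybrid search, such as [16], restrict the coherence of the queries, whereas our rounds can be arbitrarily long.

Finally, estimating an overlap takes $\Omega(\sqrt n)$ copies when the two states are held by parties who communicate classically [3]. Our Lemma B.1 is in the same spirit. In our model, however, $\rho$ can interact with the $\psi_j$, so each individual overlap is easy to estimate.

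### 1.4 Techniques

A natural first attempt is to choose random vectors $u_1,\dots,u_m$ in dimension $D\ll m$, and let $\rho$ be either one of them or an independent vector. One copy then gives little evidence. However, the outcomes of earlier rounds correlate with the planted vector $u_i$. They can serve as a test for the index $i$, which a later round can amplify. Our construction makes this test expensive.

**A hidden frame.** We rotate the whole instance by a random unitary on $\mathbb C^n$. A classical record cannot keep track of this rotation, so each round effectively sees only inner products. It follows that $Q$ queries extract only about $Q/\sqrt D$ bits about an independent state. By a transport inequality, a small displacement of that state removes all its correlation with the record.

**Masking by compressed sensing.** We attach to each $u_j$ a random mask $w_j$ of smaller dimension. A displacement of $u_i$ changes its inner products with the other vectors. We show that every such change can be cancelled by a small displacement of $w_i$, apart from a remainder that is tiny in each coordinate. The displacement of $w_i$ is statistically invisible, and detecting the remainder takes many queries.

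**The influence of a planted vector.** Once the correlation with the record is removed, a round holds one copy of $u_i$ and has no other information about $i$. The hybrid argument [7] controls such a round only up to $\sqrt m$ queries. We prove that resampling the $i$th oracle entry changes the round's final state by $O(D/m)$ in mean square, for any $o(D/\log m)$ queries. This refines the bound on total influence from the polynomial method [6, 25]. It is the step that fails when two copies are available.

### 1.5 Application: limits on efficient learning

**Corollary 1.6 (informal; see Corollary D.3).** *Let $n\ge\max\{m,T+1\}^8$. Suppose a $(T,Q)$-protocol learns the statistics of $\rho$ on $m$ rank-one measurements to accuracy $1/4$. Its output may be a list of estimates, or a circuit with at most $Q$ queries. Then $Q=\tilde\Omega(m/T^2+m^{3/5})$.*

This covers the Gibbs-state descriptions produced in [8], whose circuits make $\tilde O(1)$ queries. Some bound on the output circuit is necessary. Otherwise the learner could write classical shadows into the circuit and leave all the queries to it.

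### 1.6 Open questions

- What is the exact trade-off for intermediate $T$?
- Is $3/5$ the right exponent for learning with many single copies? We prove that it is tight only for overlap detection.
- Do two-copy measurements achieve $\tilde O(1)$ copies and $\tilde O(\sqrt m)$ queries for every rank-one learning instance?
- Does Theorem 1.5 hold for oracles that prepare arbitrary purifications?

**Organization of the appendices.** Appendix A collects tools. Appendix B defines the hard instances, and Appendix C proves the lower bound. Appendix D gives the consequences that use the fast OR lemma. Appendix E gives the single-copy learner.

## A Preliminaries

Logarithms are natural, and $c>0$ is a small absolute constant. Define the Hellinger distance by
$$H(p,p')^2=\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2.$$
Then $H$ is a metric, $H^2$ is jointly convex, and the total variation distance satisfies $\mathrm{TV}\le H$. Applying the same measurement to unit vectors $a,b$ gives distributions with $H\le\|a-b\|$.

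**Fact A.1 (concentration [23, Theorem 5.17]).** *If $F$ is $\Lambda$-Lipschitz on $U(N)$ in Frobenius norm and $X$ is Haar random, then $\Pr[|F(X)-\mathbb EF|>\delta]\le2e^{-cN\delta^2/\Lambda^2}$.*

**Fact A.2 (transport inequality on the sphere [24]).** *Any distribution $\nu$ on the unit sphere of $\mathbb C^D$ has a coupling $(\phi,\phi')$ with the uniform distribution $\nu_0$ such that $\mathbb E\|\phi-\phi'\|^2\le \mathrm{KL}(\nu\|\nu_0)/(D-1)$.*

**Fact A.3 (restricted isometry [5]).** *Let the columns of $\mathbf A\in\mathbb C^{N\times m}$ be independent, and either all complex Gaussian with covariance $I/N$ or all uniform unit vectors. With probability at least $1-2e^{-cN}$, every $x$ with at most $cN/\log m$ nonzero entries satisfies $\frac12\|x\|\le\|\mathbf Ax\|\le2\|x\|$.*

The net argument of [5] applies equally to complex Gaussian columns. Normalizing those columns gives the second case.

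**Lemma A.4.** *Let $g,g'$ be unit vectors and $\Delta=g'-g$. There is a unitary $R$ with $Rg=g'$ such that, for every $x$,*
$$\|Rx-x\|\le5\big(\|\Delta\|\,|\langle g,x\rangle|+|\langle\Delta,x\rangle|\big).$$

*Proof.* Write $g'=\gamma(\cos\theta\,g+\sin\theta\,e)$, where $|\gamma|=1$, $0\le\theta\le\pi/2$, and $e\perp g$ is a unit vector. Let $R$ multiply $g$ by $\gamma$ and then rotate the $(g,e)$ plane by $\theta$. Since $2\sin(\theta/2)\le\sqrt2\sin\theta$,
$$\|Rx-x\|\le|\gamma-1|\,|\langle g,x\rangle|+\sqrt2\sin\theta\,\big(|\langle g,x\rangle|+|\langle e,x\rangle|\big).$$
We have $|\gamma-1|\le2|\gamma\cos\theta-1|\le2\|\Delta\|$. Also $\gamma\sin\theta\,e=\Delta-\langle g,\Delta\rangle g$. Hence $\sin\theta\le\|\Delta\|$ and
$$\sin\theta\,|\langle e,x\rangle|\le|\langle\Delta,x\rangle|+\|\Delta\|\,|\langle g,x\rangle|.$$
Substituting proves the claim. ∎

The next lemma is a variant of the known subadditivity of squared Hellinger distance [19].

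**Lemma A.5.** *Let $P,P'$ be distributions of sequences $y=(y_1,\dots,y_T)$. Let $h_t$ be the squared Hellinger distance between their laws of $y_t$ given $y_{<t}$. For $0<\eta\le1$,*
$$\mathrm{TV}(P,P')\le\Pr_{y\sim P}\Big[\sum_th_t>\eta\Big]+11\sqrt\eta.$$

*Proof.* Put $r_t=\sqrt{P'(y_t|y_{<t})/P(y_t|y_{<t})}$. Under $P$ and given the past, $r_t-1$ has mean $-h_t/2$ and second moment at most $h_t$. Define
$$Z_t=(r_t-1)\,\mathbf 1[h_1+\dots+h_t\le\eta],\qquad A=\Big|\sum_tZ_t\Big|,\qquad B=\sum_tZ_t^2.$$
The indicator depends only on $y_{<t}$. So $\mathbb EB\le\eta$, and orthogonality of martingale differences gives $\mathbb EA\le\eta/2+\sqrt\eta$.

When $\sum_th_t\le\eta$, we have $\prod_tr_t\ge1-A-4B$. This is trivial if $B>1/4$, and otherwise follows from $1+z\ge e^{z-z^2}$ for $|z|\le1/2$. Therefore
$$\mathrm{TV}(P,P')=\mathbb E_P\Big(1-\prod_tr_t^2\Big)_+\le\Pr\Big[\sum_th_t>\eta\Big]+2\,\mathbb E(A+4B),$$
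and the last term is at most $11\sqrt\eta$. ∎

## B The hard instances

By deferring measurements, we take each round to be a unitary circuit followed by a projective measurement with finitely many outcomes.

An *instance* is a tuple $\mathcal I=(g_1,\dots,g_m;\phi)$ of unit vectors in $\mathcal H=|0\rangle^\perp\subset\mathbb C^n$. It specifies the state $\rho=\phi\phi^\dagger$ and the reflections
$$O_j=I-(|0\rangle-g_j)(|0\rangle-g_j)^\dagger,$$
which prepare $\psi_j=g_j$. Since $\|O_j-O_j'\|\le3\|g_j-g_j'\|$, the final states of a $q$-query round on two instances are at distance at most
$$\|\phi-\phi'\|+3q\max_j\|g_j-g_j'\|.\tag{B.1}$$
For a unitary $X$ on $\mathcal H$, let $X\mathcal I$ be the instance obtained by applying $X$ to all the vectors.

### B.1 Refreshing the frame

**Lemma B.1.** *Fix an instance $\mathcal I$ and a $(T,Q)$-protocol with $T,Q\le n^{1/8}$. Run it either on $X\mathcal I$ for a single Haar random $X$, or on $X_t\mathcal I$ in round $t$ for independent Haar random $X_t$. The two acceptance probabilities differ by $O(n^{-1/8})$.*

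*Proof.* In hybrid $t$, the first $t$ rounds use independent unitaries, and the remaining rounds share a further unitary. To compare hybrids $t-1$ and $t$, fix the record before round $t$.

Let $p_y(X)$ be the probability of outcome $y$ in round $t$. Let $F_y(X)$ be the probability of eventual acceptance after that outcome, when all later rounds use $X$. The two hybrids differ by at most
$$\sum_y\mathbb E\big[p_y(X)\,|F_y(X)-\mathbb EF_y|\big].\tag{B.2}$$
By (B.1), $F_y$ is $(T+3Q)$-Lipschitz.

Each $p_y$ is a sum of squared moduli of polynomials of degree at most $2Q+1$ in the entries of $X$ and $\bar X$. These polynomials form a translation-invariant space of functions on the group, of dimension $N\le(2n^2)^{2Q+1}$. For an orthonormal basis $(f_k)$ of this space, $\sum_k|f_k(X)|^2$ is constant and therefore equals $N$. Cauchy–Schwarz now gives $p_y(X)\le N\,\mathbb Ep_y$ for all $X$.

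Apply Fact A.1 with $\delta=n^{-1/4}$. Then (B.2) is at most
$$n^{-1/4}+2N\exp(-cn^{1/4}/16)=O(n^{-1/4}).$$
Summing over the $T$ steps proves the lemma. ∎

From now on, every round uses a fresh unitary. Let $p_x^{\mathcal I}$ be the outcome distribution of the round following record $x$, averaged over that unitary. Let $P^{\mathcal I}$ be the distribution of the complete record. Invariance of Haar measure and (B.1) give
$$p_x^{R\mathcal I}=p_x^{\mathcal I}\quad\text{for every unitary }R\text{ on }\mathcal H,\tag{B.3}$$
$$H\big(p_x^{\mathcal I},p_x^{\mathcal I'}\big)\le\|\phi-\phi'\|+3q(x)\max_j\|g_j-g_j'\|.\tag{B.4}$$

### B.2 Masked random vectors

Put $L=\min\{T,m^{1/5}\}$. Here and in Appendix C, we assume $n\ge\max\{m,T\}^8$ and
$$Q\le\frac m{L^2\log^5m}.\tag{B.5}$$
Asymptotic notation refers to $m\to\infty$, uniformly in $T$, $n$ and the protocol. Set
$$D=\Big\lfloor\frac m{L\log m}\Big\rfloor,\qquad d=\Big\lfloor\frac D{L\log^3m}\Big\rfloor,\qquad s=\Big\lfloor\frac{cd}{\log m}\Big\rfloor,\qquad\kappa^2=\frac{L\log^2m}D.$$
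Direct substitution shows that, for large $m$,
$$\min\{T,Q/\sqrt D\}\le L,\tag{B.6}$$
and that each of the following quantities is $o(1)$:
$$\frac{LD}m,\qquad\frac{Q\log m}D,\qquad d\kappa^2,\qquad L\kappa^2,\qquad Q\kappa\sqrt{\frac{\log m}d}.\tag{B.7}$$

Fix a subspace $\mathbb C^D\oplus\mathbb C^d\oplus\mathbb C^m$ of $\mathcal H$. For a unit vector $u\in\mathbb C^D$ and a vector $w\in\mathbb C^d$ with $\|w\|^2\le3/2$, define the unit vector
$$G_j(u,w)=\frac{\sqrt3}2\,u\ \oplus\ \frac w{\sqrt8}\ \oplus\ \sqrt{\frac{2-\|w\|^2}8}\;e_j.$$
On this domain,
$$\|G_j(u,w)-G_j(u',w')\|\le\|u-u'\|+\|w-w'\|.$$
For larger $w$, put $G_j(u,w)=G_j(u,0)$.

A *sample* is a pair $(u,w)$, where $u$ is a uniform unit vector and $w$ is an independent complex Gaussian vector with covariance $I/d$. Independently draw samples $\omega_j=(u_j,w_j)$ for $j\in[m]$, one more sample $(\phi,w)$, and a uniform index $i\in[m]$. Put $\omega=(\omega_1,\dots,\omega_m)$ and $g_j=G_j(u_j,w_j)$. Define

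- the *null instance* $\mathcal N(\phi)=(g_1,\dots,g_m;\phi)$;
- the *planted instance* $\mathcal P(\phi,w)$, obtained from it by replacing $g_i$ with $G_i(\phi,w)$.

Let $\mathbf U$ and $\mathbf W$ have columns $u_j$ and $w_j$. By Fact A.3 and the standard spherical and Gaussian tail bounds, the following hold with probability $1-o(1)$:

- **(G1)** Both $\mathbf U$ and $\mathbf W$ satisfy the conclusion of Fact A.3 on $s$-sparse vectors.
- **(G2)** The vector $w$ and all the $w_j$ have norm at most $1.1$.
- **(G3)** For all $j$, $|\langle u_j,\phi\rangle|^2\le3\log m/D$ and $|\langle w_j,w\rangle|^2\le3\log m/d$.

The planted instance is always a yes-instance of Problem 1.3. Under (G3), the null instance is a no-instance.

## C Proof of the lower bound

**Theorem C.1.** *For all sufficiently large $m$, all $T\ge1$ and all $n\ge\max\{m,T\}^8$, every $(T,Q)$-protocol that solves overlap detection with probability at least $3/5$ satisfies*
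$$Q>\frac{\max\{m/T^2,\ m^{3/5}\}}{\log^5m}.$$
*This holds even if $\rho$ is promised to be pure.*

We assume (B.5) and show that the protocol cannot distinguish the null and planted instances. Throughout, the record $y$ is drawn from the null distribution $P^{\mathcal N(\phi)}$. In particular, $(i,w)$ is independent of $(\omega,\phi,y)$.

### C.1 Decorrelating the state from the record

**Lemma C.2.** *There is a uniform unit vector $\phi'\in\mathbb C^D$, jointly distributed with $(\omega,\phi,y)$ and independent of $(\omega,y)$, such that $\|\phi-\phi'\|\le\kappa$ with probability $1-o(1)$.*

*Proof.* Fix $\omega$ and a record $x$. The probability of an outcome $b$ has the form $p_x^{\mathcal N(\phi)}(b)=\langle\phi,M_b\phi\rangle$ for a POVM $(M_b)$ on $\mathbb C^D$. Its average over uniform $\phi$ is $\bar p_x(b)=\operatorname{Tr}M_b/D$. Hence $p_x^{\mathcal N(\phi)}\le D\bar p_x$.

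Using the process with transition laws $\bar p_x$ as a reference, the chain rule gives
$$I(\phi;y\mid\omega)\le\mathbb E\sum_t\mathrm{KL}\Big(p_{y_{<t}}^{\mathcal N(\phi)}\,\Big\|\,\bar p_{y_{<t}}\Big).\tag{C.1}$$
Each term is at most $\log D$, so (C.1) is at most $T\log D$.

For a second bound, let $\mu(\phi)=\max_j|\langle u_j,\phi\rangle|$. For any unit vector $\chi\in\mathbb C^D$, Lemma A.4 gives a unitary that maps $\phi$ to $\chi$ and moves every $g_j$ by at most $15(\mu(\phi)+\mu(\chi))$. Apply (B.3) and (B.4), and average over uniform $\chi$:
$$\mathrm{TV}\big(p_x^{\mathcal N(\phi)},\bar p_x\big)\le45\,q(x)\big(\mu(\phi)+\mathbb E_\chi\mu(\chi)\big).$$
For $0\le r\le D$, we have $r\log r\le(1+\log D)(r-1)_+$. Each divergence in (C.1) is therefore at most $1+\log D$ times the corresponding total variation distance.

The query counts sum to at most $Q$, and $\mathbb E\mu=O(\sqrt{\log m/D})$. So (C.1) is also $O(Q\log^{3/2}m/\sqrt D)$. Combining the two bounds with (B.6),
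$$I(\phi;y\mid\omega)=O(L\log^{3/2}m).$$

Apply Fact A.2 to the conditional law of $\phi$ given $(\omega,y)$. The resulting $\phi'$ is uniform given $(\omega,y)$, and
$$\mathbb E\|\phi-\phi'\|^2=O(L\log^{3/2}m/D)=o(\kappa^2).$$
Markov's inequality completes the proof. ∎

### C.2 Absorbing a displacement into the mask

The inequality in the next proof comes from the standard sorting argument of compressed sensing [10]. Its dual form is a width bound of the kind proved by Kashin [21].

**Lemma C.3.** *Assume (G1). For every $v\in\mathbb C^D$, there is $z\in\mathbb C^d$ with*
$$\|z\|\le4\|v\|,\qquad\max_j|\langle u_j,v\rangle-\langle w_j,z\rangle|\le10\|v\|/\sqrt s.$$

*Proof.* Split any $x\in\mathbb C^m$ into blocks $x_0,x_1,\dots$ of $s$ coordinates, in decreasing order of modulus. Then $\sum_{b\ge1}\|x_b\|\le\|x\|_1/\sqrt s$. By (G1),
$$\|x_0\|\le2\|\mathbf Wx_0\|\le2\|\mathbf Wx\|+4\|x\|_1/\sqrt s,$$
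and hence
$$\|\mathbf Ux\|\le2\|x_0\|+2\|x\|_1/\sqrt s\le4\|\mathbf Wx\|+10\|x\|_1/\sqrt s.$$
Write $\mathbb B_p$ for the $\ell_p$ unit ball. The leftmost expression is the support function of $\mathbf U^\dagger\mathbb B_2$. The rightmost is the support function of $4\mathbf W^\dagger\mathbb B_2+(10/\sqrt s)\mathbb B_\infty$. Both sets are compact and convex, so the first is contained in the second. ∎

### C.3 The influence of a planted vector

A function of $\omega$ has *degree at most $Q$* if it is a sum of functions that each depend on at most $Q$ of the $\omega_j$. The amplitudes of a $Q$-query circuit have this property.

**Lemma C.4.** *Let $V(\omega)$ be a linear map from $\mathbb C^D$ to a fixed Hilbert space. Suppose that $V$ has degree at most $Q$ and that $\|V(\omega)\|\le1$ always. Obtain $\omega'$ from $\omega$ by replacing $\omega_i$ with a fresh sample $(u,w)$. Then*
$$\mathbb E\,\|(V(\omega')-V(\omega))\,u\|^2\le12D/m.$$

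*Proof.* Use the Efron–Stein decomposition
$$V=\sum_{|S|\le Q}V_S,\qquad V_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[V\mid\omega_{S'}].$$
Each $V_S$ depends only on $\omega_S$ and has mean zero in each of these coordinates. Moreover, $\|V_S\|\le2^Q$ and $\sum_S\mathbb E\|V_S\|_F^2\le D$.

Put $\partial_jV=\sum_{S\ni j}V_S$. Then $V(\omega')-V(\omega)=\partial_iV(\omega')-\partial_iV(\omega)$. We bound the two terms separately.

The vector $u$ is independent of $(\omega,i)$, so
$$\mathbb E\|\partial_iV(\omega)u\|^2=\frac1{mD}\sum_S|S|\,\mathbb E\|V_S\|_F^2\le\frac Qm.$$

For the other term, $(\omega',i,u)$ has the same law as $(\omega,i,u_i)$. Two distinct sets $S,S'$ that both contain $j$ differ in some other coordinate. Averaging over that coordinate shows that $\mathbb E\langle V_Su_j,V_{S'}u_j\rangle=0$. Therefore
$$\mathbb E\|\partial_iV(\omega')u\|^2=\frac1m\sum_S\mathbb E\operatorname{Tr}\Big(V_S^\dagger V_S\sum_{j\in S}u_ju_j^\dagger\Big).$$
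Since $Q\log m=o(D)$, Fact A.3 gives $\|\sum_{j\in S}u_ju_j^\dagger\|\le4$ for all $|S|\le Q$, except with probability $2e^{-cD}$. The sum over $S$ is thus at most
$$4D+2e^{-cD}(m+1)^Q\,Q\,4^Q\le4D+1.$$
Combining the two terms gives $2(4D+1+Q)/m\le12D/m$. ∎

Call a round *long* if it makes more than $\sqrt D$ queries, and *short* otherwise. By (B.6), every record has at most $L$ long rounds. For a fixed record $y$, define a pseudometric on instances by
$$\operatorname{dist}_y(\mathcal I,\mathcal I')^2=\sum_{t\text{ long}}H\big(p_{y_{<t}}^{\mathcal I},p_{y_{<t}}^{\mathcal I'}\big)^2.$$

**Lemma C.5.** *If the sample $(u,w)$ is independent of $(\omega,y,i)$, then*
$$\mathbb E\operatorname{dist}_y\big(\mathcal N(u),\mathcal P(u,w)\big)^2\le28LD/m.$$

*Proof.* The expectation depends only on the joint law of $(\omega,y,i,u,w)$. We may therefore take $(u,w)$ to be independent of the state $\phi$ that generated $y$. It suffices to bound the contribution of the $k$th long round by $28D/m$, for each $k\le L$.

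Fix $\phi$ and the unitaries $X_1,\dots,X_T$. Let $x$ range over the records after which the $k$th long round starts. No such record is a prefix of another.

Let $a_x(\omega)$ be the tensor product of the unnormalized post-measurement vectors along $x$. Then $\|a_x(\omega)\|^2$ is the probability of reaching $x$. Let $V_x(\omega)$ be the isometry that maps an input in $\mathbb C^D$ to the final state of the next round. Define
$$a=\bigoplus_xa_x,\qquad V=\bigoplus_xa_x\otimes V_x.$$
Both have norm at most one and degree at most $Q$. With $\omega'$ as in Lemma C.4, the triangle inequality gives
$$\sum_x\|a_x(\omega)\|^2\,\|(V_x(\omega)-V_x(\omega'))u\|^2\le2\|(V(\omega)-V(\omega'))u\|^2+2\|a(\omega)-a(\omega')\|^2.$$
The Efron–Stein decomposition of $a$ gives
$$\mathbb E\|a(\omega)-a(\omega')\|^2=\frac2m\sum_S|S|\,\mathbb E\|a_S\|^2\le\frac{2Q}m.$$
So the right side has expectation at most $(24D+4Q)/m\le28D/m$.

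Finally, average over $\phi$ and the $X_t$. The unitary used in the round after $x$ is independent of those in $a_x$. By joint convexity of $H^2$, the averaged left side bounds the contribution of the $k$th long round. ∎

### C.4 Completing the proof

*Proof of Theorem C.1.* We show that
$$\Gamma=\sum_tH\Big(p_{y_{<t}}^{\mathcal N(\phi)},p_{y_{<t}}^{\mathcal P(\phi,w)}\Big)^2$$
tends to zero in probability.

**Short rounds.** Fix the unitary of a round with $q$ queries. Let $\xi_k$ be its state before the $k$th query on the null instance. Let $\Pi_i$ project the oracle's index register onto $i$. The hybrid argument [7] bounds the distance between the null and planted final states by $2\sum_k\|\Pi_i\xi_k\|$.

The index $i$ is independent of the null run, so this distance has mean square at most $4q^2/m$. Along any record, the short rounds satisfy
$$\sum q^2\le\min\{TD,Q\sqrt D\}\le LD.$$
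Their expected contribution to $\Gamma$ is at most $4LD/m=o(1)$.

**Long rounds.** Take $\phi'$ from Lemma C.2, keeping $(i,w)$ independent of $(\omega,\phi,y,\phi')$. Put $v=\phi-\phi'$. If (G1) holds and $\|v\|\le\kappa$, let $z$ be the shortest vector satisfying Lemma C.3. Otherwise put $z=0$. Set $w'=w+6z$.

We bound $\operatorname{dist}_y$ along the chain
$$\mathcal N(\phi)\ \longrightarrow\ \mathcal N(\phi')\ \longrightarrow\ \mathcal P(\phi',w')\ \longrightarrow\ \mathcal P(\phi,w).$$

*First step.* When $\|v\|\le\kappa$, (B.4) bounds the squared distance by $L\kappa^2=o(1)$.

*Second step.* The Gaussian vector $w$ is independent of $(\omega,y,i,\phi',z)$. Shifting it by $6z$ gives relative entropy $36d\|z\|^2=O(d\kappa^2)=o(1)$. By Pinsker's inequality, the laws of
$$(\omega,y,i,\phi',w')\qquad\text{and}\qquad(\omega,y,i,\phi',w)$$
are at total variation distance $o(1)$. In the second law, $(\phi',w)$ is a sample independent of $(\omega,y,i)$. Lemma C.5 and Markov's inequality then show that the distance in this step tends to zero in probability.

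*Third step.* Assume (G1)–(G3) and $\|v\|\le\kappa$. Then $\|w'\|^2\le3/2$ for large $m$. Put
$$g=G_i(\phi,w),\qquad g'=G_i(\phi',w'),\qquad\Delta=g'-g.$$
We have $\|\Delta\|\le25\kappa$. For $j\ne i$, (G3) gives $|\langle g_j,g\rangle|=O(\sqrt{\log m/d})$. By the choice of $z$,
$$|\langle g_j,\Delta\rangle|=\tfrac34\,|\langle w_j,z\rangle-\langle u_j,v\rangle|=O\big(\kappa\sqrt{\log m/d}\big).$$

Let $R$ be the unitary from Lemma A.4 with $Rg=g'$. It moves every $g_j$ with $j\neq i$ by $O(\kappa\sqrt{\log m/d})$, and $\|R\phi-\phi'\|=O(\kappa)$. By (B.3), we may replace $\mathcal P(\phi,w)$ with $R\,\mathcal P(\phi,w)$. Then (B.4) and (B.7) give
$$\operatorname{dist}_y\big(\mathcal P(\phi',w'),\mathcal P(\phi,w)\big)^2=O\Big(L\kappa^2+\frac{Q^2\kappa^2\log m}d\Big)=o(1).$$

**Conclusion.** We have shown that $\Gamma\to0$ in probability. Apply Lemma A.5 for each fixed $(\omega,\phi,i,w)$ and average:
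$$\mathbb E\,\mathrm{TV}\big(P^{\mathcal N(\phi)},P^{\mathcal P(\phi,w)}\big)=o(1).$$
By Lemma B.1, the protocol's average acceptance probabilities on $X\mathcal N(\phi)$ and $X\mathcal P(\phi,w)$, for a single Haar random $X$, also differ by $o(1)$. Correctness requires a difference of at least $1/5-o(1)$. So (B.5) is false, which proves the theorem. ∎

## D Application: two-copy tests and learning lower bounds

We use the fast OR lemma with fixed constants.

**Fact D.1 ([8, Appendix B]).** *For projectors $\Lambda_1,\dots,\Lambda_b$, there is a test that uses one copy of a state $\tau$ and $O(\sqrt b)$ controlled applications of $I-2\sum_j|j\rangle\langle j|\otimes\Lambda_j$. It accepts with probability at least $1/20$ if $\max_j\operatorname{Tr}(\Lambda_j\tau)\ge1/2$. It accepts with probability at most $1/25$ if $\sum_j\operatorname{Tr}(\Lambda_j\tau)\le1/100$.*

Two queries to Oracle 1.1 implement this reflection for $\Lambda_j=E_j$.

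**Proposition D.2.** *For large $m$, overlap detection with Oracle 1.1 can be solved with bounded error*

1. *by $O(1)$ two-copy measurements and $O(\sqrt m)$ queries;*
2. *by a single-copy protocol with $\tilde O(m^{1/5})$ copies and $\tilde O(m^{3/5})$ queries.*

*Proof.* For part 1, apply Fact D.1 to $E_j^{\otimes2}$ and $\rho^{\otimes2}$ a constant number of times. In the yes case, some projector accepts with probability at least $9/16$. In the no case, the acceptance probabilities sum to at most $m\varphi^2=o(1)$.

For part 2, split $[m]$ into $O(m\varphi)$ groups of size at most $1/(100\varphi)$. Test each group $O(\log m)$ times on fresh copies. This takes $O(m\varphi\log m)$ copies and $O(m\sqrt\varphi\log m)$ queries. ∎

**Corollary D.3.** *Let $n\ge\max\{m,T+1\}^8$. Suppose that, for every state $\rho$ and every Oracle 1.1, a $(T,Q)$-protocol outputs one of the following with probability at least $2/3$:*

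1. *estimates of all $\operatorname{Tr}(E_j\rho)$ to within $1/4$;*
2. *a circuit with at most $Q$ queries that prepares a state $\sigma$ with $|\operatorname{Tr}E_j(\sigma-\rho)|\le1/4$ for all $j$.*

*Then $Q=\Omega\big(\max\{m/T^2,m^{3/5}\}/\log^6m\big)$.*

*Proof.* An output of the first kind decides overlap detection directly.

For the second kind, it suffices to decide whether some $\operatorname{Tr}(E_j\sigma)$ is at least $1/2$ or all are at most $1/3$. Add one round that ignores its copy of $\rho$ and prepares $k=O(\log m)$ copies of $\sigma$. Let $\Lambda_j$ project onto the event that $E_j$ accepts at least $5k/12$ of them.

By Hoeffding's inequality, Fact D.1 applies. A constant number of repetitions within the added round gives overall success probability at least $3/5$. The resulting protocol has $T+1$ rounds and $O((Q+\sqrt m)\log m)$ queries. Now apply Theorem C.1. ∎

## E A single-copy learner with nearly linear query complexity

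**Theorem E.1.** *Given Oracle 1.1 and $0<\epsilon<1$, there is a single-copy protocol with $\operatorname{poly}(\log m,\log n,1/\epsilon)$ copies and $m\cdot\operatorname{poly}(\log m,\log n,1/\epsilon)$ queries that does the following. With probability at least $0.9$, it outputs a Gibbs-state description, as in [8], that matches every $\operatorname{Tr}(E_j\rho)$ to within $\epsilon$.*

We make no claim about the number of other gates. In this appendix, $\tilde O$ also hides powers of $1/\epsilon$.

A *block* is a submatrix of a unitary circuit, applied by postselection. Adjoints, products and signed convex combinations of blocks are blocks. We use two standard tools.

- **Singular value transformation [14].** A real even or odd polynomial of degree $k$, bounded by one on $[-1,1]$, can be applied to the singular values of a block with $O(k)$ uses of that block.
- **Amplitude estimation [9].** With $k$ uses of a circuit, its acceptance probability $p$ can be estimated with bounded error to within $O(\sqrt p/k+1/k^2)$.

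For a block $N$ and $\nu>0$, the first tool approximates each of
$$\nu N(N^\dagger N+\nu^2)^{-1},\qquad\nu^2(N^\dagger N+\nu^2)^{-1},\qquad N(N^\dagger N+\nu^2)^{-1/2}\tag{E.1}$$
to error $\zeta$ with $O((1+1/\nu)\log((1+1/\nu)/\zeta))$ uses of $N$. Indeed, the corresponding scalar functions are analytic and bounded on the strip $|\operatorname{Im}z|\le\nu/2$, so their Chebyshev series converge at this rate.

We take all approximation errors and subroutine failure probabilities to be a sufficiently high power of $\epsilon/(2mn)$. This costs only logarithmic factors, and we omit these errors below.

### E.1 Splitting the vectors into scales

Let $\Psi=\sum_j|\psi_j\rangle\langle j|$ and $S=\Psi\Psi^\dagger$. The matrix $\Psi/\sqrt m$ is a one-query block. For $\lambda>0$, define
$$B=\sqrt\lambda\,\Psi^\dagger(S+\lambda)^{-1},\qquad C=\sqrt\lambda\,\Psi^\dagger(S+2\lambda)^{-1},\qquad a_{j,\lambda}=B^\dagger C\psi_j.$$
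By (E.1), $B$ and $C$ are blocks of cost $\tilde O(1+\sqrt{m/\lambda})$. Direct calculation gives
$$B^\dagger C=\frac S{S+\lambda}-\frac S{S+2\lambda},\qquad2C-B=\frac1{\sqrt\lambda}\sum_j|j\rangle\langle a_{j,\lambda}|.\tag{E.2}$$

Put $\alpha=\epsilon/100$. Let $\lambda$ range over the powers of two from $\lambda_0\in(\alpha^2/2,\alpha^2]$ to $\lambda_1\in[m/\alpha,2m/\alpha)$. There are $\ell=\tilde O(1)$ such scales. The first identity in (E.2) telescopes. Since $\psi_j\psi_j^\dagger\preceq S\preceq mI$, we obtain
$$\Big\|\psi_j-\sum_\lambda a_{j,\lambda}\Big\|\le\frac{\sqrt{\lambda_0}}2+\frac m{2\lambda_1}\le\alpha.\tag{E.3}$$
Set $\delta=(\alpha/\ell)^2$.

### E.2 Searching at one scale

**Lemma E.2.** *Fix a scale $\lambda$ and a Hermitian block $A$ of cost $\tilde O(\sqrt m)$. Put $f_j=\langle a_{j,\lambda},A\rho A\,a_{j,\lambda}\rangle$. There is a single-copy protocol with $\tilde O(1)$ copies and $\tilde O(m)$ queries that, with high probability, returns an index whenever $\max_jf_j\ge\delta$, and returns only indices with $f_j\ge\delta/2$.*

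*Proof.* **Collecting shadows.** Apply the block $BA$ to a copy of $\rho$, and substitute $|m+1\rangle$ on failure. This gives a state $\tau$ on $\mathbb C^{m+1}$. As in [18], measure it in a Haar random basis and record the resulting unit vector $\chi$.

We have $\mathbb E\chi\chi^\dagger=(\tau+I)/(m+2)$. With $b_j=C\psi_j$, this gives
$$\mathbb E\big[(m+2)|\langle\chi,b_j\rangle|^2\big]-\|b_j\|^2=f_j.$$
The density of $\chi$ relative to the uniform distribution has second moment at most two. By Cauchy–Schwarz, the bracketed variable therefore has an exponential tail with absolute constants. Bernstein's inequality shows that $\tilde O(1)$ recorded vectors give estimates of all the $f_j$ to within $\delta/8$.

**Testing an index.** Given $j$, consider $\|b_j\|^2$ and the empirical mean of $|\langle\chi,b_j\rangle|^2$. Each is the acceptance probability of a circuit that uses $O$ and $C$ once, and the second is at most $3/m$. Amplitude estimation thus determines $f_j$ to within $\delta/4$ with $\tilde O(\sqrt m)$ uses of $C$.

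Compare this estimate with $3\delta/4$. Running the test coherently, projecting onto acceptance and uncomputing gives a diagonal block $M$. Up to the omitted errors, $M_{jj}=1$ when $f_j\ge\delta$ and $M_{jj}=0$ when $f_j<\delta/2$.

**Amplifying on a fresh copy.** Let $N=M(2C-B)/3$ and $\nu=\sqrt{\delta/\lambda}/6$. Apply the block $N(N^\dagger N+\nu^2)^{-1/2}A$ to a fresh copy, and measure the index on success. Only indices with $M_{jj}\ne0$ can occur.

Suppose $f_j\ge\delta$. By (E.2), $N^\dagger N\succeq a_{j,\lambda}a_{j,\lambda}^\dagger/(9\lambda)$. Let $\Pi$ project onto the eigenspaces of $N^\dagger N$ with eigenvalue at least $\nu^2$. Then
$$\|(I-\Pi)a_{j,\lambda}\|^2\le9\lambda\nu^2=\delta/4.$$
The triangle inequality gives
$$\sqrt\delta\le\sqrt{f_j}\le\sqrt{\operatorname{Tr}(\Pi A\rho A)}+\sqrt\delta/2.$$
An attempt therefore succeeds with probability at least $\frac12\operatorname{Tr}(\Pi A\rho A)\ge\delta/8$, and $\tilde O(1)$ attempts suffice. Each attempt costs
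$$\tilde O(\sqrt\lambda)\cdot\tilde O(\sqrt m)\cdot\tilde O\big(1+\sqrt{m/\lambda}\big)=\tilde O(m)$$
queries. ∎

### E.3 Building a substitute for the state

*Proof of Theorem E.1.* We first learn how to prepare a state $\sigma$ with nearly the same statistics as $\rho$. If $n<1/\alpha$, single-copy tomography of $\rho$ does this. So assume $n\ge1/\alpha$.

Maintain a matrix $F$, initially empty, whose $k$ columns are vectors $a_{j,\lambda}$. Put $A=(I+FF^\dagger)^{-1}$. For $1\le k=\tilde O(1)$, the matrix $F/\sqrt k$ is a block of cost $\tilde O(\sqrt m)$. By (E.1), so is $A$.

Run Lemma E.2 at every scale. If some scale returns an index, append the corresponding vector $a$ to $F$ and start again. By the Sherman–Morrison formula, this decreases $\operatorname{Tr}(\rho A)$ by
$$\frac{\langle a,A\rho Aa\rangle}{1+\langle a,Aa\rangle}\ge\frac\delta4.$$
The process therefore stops with $k\le4/\delta$. At that point, (E.3) gives
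$$\|\rho^{1/2}A\psi_j\|\le\ell\sqrt\delta+\alpha=2\alpha\qquad\text{for all }j.$$
Hence $\sigma_0=(I-A)\rho(I-A)$ satisfies $|\operatorname{Tr}E_j(\sigma_0-\rho)|\le4\alpha$ for all $j$.

If $k=0$, take $\sigma=I/n$. Otherwise write $I-A=KK^\dagger$, where $K=F(I+F^\dagger F)^{-1/2}$ is a block of cost $\tilde O(\sqrt m)$. Apply $K^\dagger$ to a copy of $\rho$, substituting $|k+1\rangle$ on failure. This produces a state $\tau$ of dimension $k+1$. Single-copy tomography with $\tilde O(1)$ copies gives a known state $\hat\tau$ with $\|\hat\tau-\tau\|_1\le\alpha$.

Let $\mathcal R$ be the channel that applies the block $K$, with $K|k+1\rangle=0$, and outputs $I/n$ on failure. Then
$$\mathcal R(\tau)=\sigma_0+(1-\operatorname{Tr}\sigma_0)I/n.$$
So $\sigma=\mathcal R(\hat\tau)$ matches all the statistics of $\rho$ to within $6\alpha$. Preparing $\sigma$ takes $\tilde O(\sqrt m)$ queries and no copy of $\rho$.

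Finally, run the learner of [8, Appendix E] (see also [4]) on $\sigma$ with accuracy $\epsilon/2$, inside a single round. For rank-one measurements, it uses $\tilde O(1)$ copies of $\sigma$ and $\tilde O(\sqrt m)$ further queries, and returns a Gibbs-state description with probability at least $0.96$. The total error is at most $6\alpha+\epsilon/2\le\epsilon$. ∎
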